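# Non-clairvoyant Scheduling with Predictions on Unrelated Machines and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** Im, Kumar, Montazer Qaem, and Purohit derived an error measure $\nu$ for predicted job sizes from two axioms, and used it to schedule unweighted jobs on one machine. We show that $\nu$ works for total weighted completion time on unrelated machines, and on every *submodular* rate region. Jobs are available at time 0 and may be preempted and migrated, and computation is unrestricted. We give a deterministic algorithm of cost at most $\min\{O(1/\sqrt\epsilon)\mathrm{OPT},\ (1+\epsilon)\mathrm{OPT}+O(1/\epsilon)\nu\}$. No deterministic algorithm has a better dependence on $\epsilon$ in either term. On highly congested instances, sampling lowers the robustness to $2+\epsilon$, with a larger coefficient of $\nu$. The results rest on a structural fact: in these environments, a non-clairvoyant scheduler that is told only the optimal completion order can be exactly optimal. On arbitrary polytopes we prove that $\nu$ fails, and we repair it within the same axioms.

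## 1 INTRODUCTION

A non-clairvoyant scheduler learns the size of a job only by finishing it. For total completion time on one machine this costs a factor of 2, which Round-Robin attains [15]. Purohit, Svitkina, and Kumar [16] showed that predicted sizes can remove most of this loss. Their algorithm is *consistent*, meaning nearly optimal when the predictions are right, and *robust*, meaning competitive whatever the predictions are.

Predictions are rarely exact, so one also needs a way to measure their error. Im, Kumar, Montazer Qaem, and Purohit [8] asked for a measure that is monotone and Lipschitz. For true sizes $p$ and predicted sizes $\hat p$ they arrived at
$$\nu=\mathrm{OPT}(p\vee\hat p)-\mathrm{OPT}(p\wedge\hat p),$$
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. For unweighted jobs on one machine, they gave a randomized $O(1/\epsilon)$-robust algorithm of expected cost at most $(1+\epsilon)\mathrm{OPT}+O(\epsilon^{-3}\log\frac1\epsilon)\nu$. They also obtained $O(1)$-robustness when no small set of jobs dominates the objective.

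The definition of $\nu$ mentions only the optimum, and [8] suggests that it should be useful for other problems. This article examines how far it reaches in the polytope scheduling model of Im, Kulkarni, and Munagala [7], which contains unrelated machines and many other ways of sharing resources.

### 1.1 The Obstacle Beyond One Machine

On one machine the optimum is a sum over pairs of jobs, and the analysis in [8] relies on that formula. On unrelated machines the optimum is NP-hard to compute [17], and optimal schedules move jobs between machines.

There is also a reason to doubt that $\nu$ can work. An optimal schedule may have slack in which a large misprediction costs almost nothing. Then $\nu$ is small, but a non-clairvoyant scheduler may be unable to use the slack. We show that this happens on some polytopes.

To exclude it, we want extra work $y$ to raise the optimum by at least $\mathrm{OPT}(y)$. Jäger, Lindermayr, and Megow [9] proved that the optimum on unrelated machines is superadditive up to a factor of 1.81. Since $\nu$ is a difference of two optima, an approximate inequality of this kind is not enough.

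### 1.2 Our Contributions

Throughout, jobs are available at time 0, weights and speeds are known, and preemption and migration are free. We do not restrict computation. Results (1)–(3) hold on every submodular rate region (Definition 1). These include unrelated machines, polymatroids, and parallel jobs with concave speed-up curves.

1. **An order is a sufficient prediction.** Each order $\sigma$ of the jobs determines prices $\alpha^\sigma$ and a non-clairvoyant policy that costs at most $\alpha^\sigma\cdot p$ for every $p$. Moreover, $\mathrm{OPT}(p)=\min_\sigma\alpha^\sigma\cdot p$. (Theorem 1)

2. **Optimal deterministic guarantees.** A parameter-free algorithm has cost at most $(\sqrt{\mathrm{OPT}}+\sqrt{2\nu})^2$. A variant is $O(1/\sqrt\epsilon)$-robust and costs at most $(1+\epsilon)\mathrm{OPT}+O(1/\epsilon)\nu$. Both dependences on $\epsilon$ match single-machine lower bounds. (Theorems 3 and 4, Proposition 3)

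3. **No tradeoff under congestion.** A randomized algorithm has expected cost at most $(1+\epsilon)\mathrm{OPT}+O_\epsilon(1)\nu$, and also at most $(2+\epsilon)\mathrm{OPT}+O_\epsilon(1)\mathrm{SOLO}$. Here $\mathrm{SOLO}$ is the cost if every job had the system to itself. The hidden constants are exponential in $1/\epsilon^2$. (Theorem 5)

4. **The boundary.** The optimum is superadditive for all weights if and only if the region is submodular. Over arbitrary polytopes, no bound $(1+\epsilon)\mathrm{OPT}+O_\epsilon(1)\nu$ is possible for $\epsilon<1/12$. Such a bound does hold on every polytope for a second monotone and Lipschitz measure, which equals $\nu$ on submodular regions. (Theorems 6–8)

Two inequalities drive the algorithms:
$$\mathrm{OPT}(x)+\mathrm{OPT}(y)\ \le\ \mathrm{OPT}(x+y)\ \le\ \Big(\sqrt{\mathrm{OPT}(x)}+\sqrt{\mathrm{OPT}(y)}\Big)^2 .$$
The left one follows from (1), and lets us charge unpredicted work to $\nu$. The right one implies that a nearly optimal schedule soon does enough work to certify that the optimum is large. A fallback algorithm is therefore needed only early on.

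### 1.3 Other Related Work

For one machine, Wei and Zhang [19] proved lower bounds on the tradeoff between consistency and robustness. Benomar and Perchet [2] recently found the exact deterministic frontier; see also [12]. The test in our Algorithm 2, which compares the cost so far with the optimum of the work done so far, is the invariant of [2].

Lindermayr and Megow [13] introduced predicted orders. On unrelated machines their prediction also names a machine for each job, and their consistency is a constant above 1. They allow online arrivals, which we do not. Testing predictions on sampled jobs is due to [8], and was extended to several predictions on one machine in [4, 6].

An order was known to suffice on one machine [18], on identical machines [14], and for jobs with a common power-law speed-up [3]. On unrelated machines, the linear programming approach of Lawler and Labetoulle [10] turns a completion order into a schedule, but it needs the sizes. The link between superadditivity and Proportional Fairness is due to [9], and our Lemma 3 refines it to subsets of jobs. Lemma 2 is Edmonds' greedy argument [5]. Cutting time into widely separated scales, as in Algorithm 3, is familiar from approximation schemes [1].

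### 1.4 Roadmap

Section 2 sets up the model and proves the structural theorem. Section 3 describes the algorithms and Section 4 analyzes them. Section 5 contains the negative results.

## 2 FORMULATION AND BASIC PROPERTIES

### 2.1 Non-clairvoyant Scheduling

Each job $j$ in a finite set $J$ has a known weight $w_j>0$ and an unknown size $p_j\ge0$. The *rate region* $P\subseteq\mathbb R^J_{\ge0}$ is known, compact, convex, and downward closed. We assume $s_j:=\max_{z\in P}z_j>0$ for all $j$.

A schedule chooses rates $z(t)\in P$. Job $j$ completes at the first time $C_j$ by which it has received $p_j$ work, and gets rate 0 afterwards. Let $S_t$ be the set of jobs alive at time $t$, and let $W(t)=w(S_t)$ be their total weight. The cost is
$$\sum_jw_jC_j=\int_0^\infty W(t)\,dt .$$
We write $\mathrm{OPT}(x)$ for the optimal cost with sizes $x$, and $\mathrm{OPT}=\mathrm{OPT}(p)$. The vector $x|_X$ agrees with $x$ on $X$ and is zero elsewhere. We let $\mathrm{SOLO}=\sum_jw_jp_j/s_j$.

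An algorithm is *$R$-robust* if its cost $\mathrm{ALG}$ is always at most $R\cdot\mathrm{OPT}$. It is *$c$-consistent* if $\mathrm{ALG}\le c\cdot\mathrm{OPT}$ whenever $\hat p=p$. Randomized algorithms face an oblivious adversary.

For prices $\alpha\in\mathbb R^J_{\ge0}$ and $S\subseteq J$, let
$$F_\alpha(S)=\max_{z\in P}\sum_{j\in S}\alpha_jz_j ,$$
and let $\mathrm{mw}_\alpha(S)$ be a maximizer supported on $S$.

**Definition 1.** The region $P$ is *submodular* if $F_\alpha$ is a submodular set function for every $\alpha\ge0$.

The following regions are submodular.

- *Unrelated machines.* Machine $i$ runs job $j$ at speed $s_{ij}$, and the allocation at any moment is a fractional matching. Then $F_\alpha(S)$ is the maximum weight of a matching of $S$ with edge weights $\alpha_js_{ij}$. This function is submodular [11].
- *Polymatroids.* If $P$ has rank function $f$, then $F_\alpha(S)=\int_0^\infty f(\{j\in S:\alpha_j>\theta\})\,d\theta$.
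- *Speed-up curves.* Job $j$ runs at rate $g_j(x)$ on $x$ of the $m$ processors, where $g_j$ is continuous, concave, and nondecreasing, with $g_j(0)=0$. Then $F_\alpha(S)=\int_0^\infty\min\{m,\sum_{j\in S}d_j(\theta)\}\,d\theta$, where $d_j(\theta)$ is the length of $\{x\in[0,m]:\alpha_jg_j'(x)>\theta\}$.

We use time sharing as in [8, 16]. A *copy* of an algorithm has its own clock and its own record of the work it has given to each job. It regards a job as complete only when that record reaches the job's size. The real job has completed by then, so the copy can be simulated. By convexity, copies can run together at speeds that sum to at most 1. If the speeds sum to $1+\delta$, we slow everything down and lose a factor of $1+\delta$.

### 2.2 Properties of OPT

**Proposition 1.** *On every rate region:*

*(i) $\mathrm{OPT}$ is monotone, and $\mathrm{OPT}(\lambda x)=\lambda\mathrm{OPT}(x)$ for $\lambda\ge0$.*

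*(ii) $\sum_i\mathrm{OPT}(x|_{X_i})\le\mathrm{OPT}(x)$ for disjoint sets $X_i$.*

*(iii) $\sqrt{\mathrm{OPT}(x+y)}\le\sqrt{\mathrm{OPT}(x)}+\sqrt{\mathrm{OPT}(y)}$.*

*Proof.* Parts (i) and (ii) follow by restricting or stretching an optimal schedule. For (iii), run optimal schedules for $x$ and $y$ at speeds $\lambda$ and $1-\lambda$. A job completes by the sum of its two completion times, so the cost is at most $\mathrm{OPT}(x)/\lambda+\mathrm{OPT}(y)/(1-\lambda)$. Take the infimum over $\lambda\in(0,1)$. □

**Definition 2.** The *prices of an order* $\sigma$ of $J$ are the vector $\alpha^\sigma$ such that $F_{\alpha^\sigma}(S)=w(S)$ for every suffix $S$ of $\sigma$.

These prices exist and are unique. To see this, fix them from the last job to the first, and let $D$ be the set of jobs after $j$. As a function of $\alpha_j$, the value $F_\alpha(D+j)$ is continuous, convex, nondecreasing, and unbounded. It equals $w(D)$ at $\alpha_j=0$, so it takes the value $w(D)+w_j$ exactly once. The price of a job does not depend on the earlier jobs or on any size.

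**Lemma 1.** *On every rate region, a schedule that completes the jobs in the order $\sigma$, with ties allowed, costs at least $\alpha^\sigma\cdot p$.*

*Proof.* Every $S_t$ is a suffix of $\sigma$. Hence
$$\alpha^\sigma\cdot p=\int\alpha^\sigma\cdot z(t)\,dt\le\int F_{\alpha^\sigma}(S_t)\,dt=\int w(S_t)\,dt.\qquad\square$$

**Lemma 2.** *If $P$ is submodular, then $F_{\alpha^\sigma}(S)\ge w(S)$ for every order $\sigma$ and every $S\subseteq J$.*

*Proof.* Write $F=F_{\alpha^\sigma}$, and let $D_j$ be the set of jobs after $j$. Then
$$F(S)=\sum_{j\in S}\big[F((S\cap D_j)+j)-F(S\cap D_j)\big]\ge\sum_{j\in S}\big[F(D_j+j)-F(D_j)\big]=w(S).\qquad\square$$

Let $\mathrm{MW}_\sigma$ be the non-clairvoyant policy that uses the rates $\mathrm{mw}_{\alpha^\sigma}(S_t)$ at time $t$.

**Theorem 1.** *Let $P$ be submodular. For all $\sigma$ and $p$, the policy $\mathrm{MW}_\sigma$ costs at most $\alpha^\sigma\cdot p$. It is optimal if $\sigma$ is the completion order of an optimal schedule. Consequently,*
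$$\mathrm{OPT}(p)=\min_\sigma\alpha^\sigma\cdot p\qquad\text{and}\qquad\mathrm{OPT}(x+y)\ge\mathrm{OPT}(x)+\mathrm{OPT}(y).$$

*Proof.* Along the run of $\mathrm{MW}_\sigma$, Lemma 2 gives $\alpha^\sigma\cdot p=\int F_{\alpha^\sigma}(S_t)\,dt\ge\int w(S_t)\,dt$. For an optimal completion order, Lemma 1 gives $\alpha^\sigma\cdot p\le\mathrm{OPT}(p)$. Finally, a minimum of linear functions is superadditive. □

In particular, on unrelated machines some optimal schedule changes its matching only when a job completes.

Our fallback is *Proportional Fairness* (PF) [7]. For alive set $S$ it uses the rates $\mathrm{pf}(S)\in P$, supported on $S$, that maximize $\sum_{j\in S}w_j\ln z_j$. We also write $\mathrm{PF}$ for its cost.

**Lemma 3.** *Let $P$ be submodular.*

*(i) If $z=\mathrm{pf}(S)$ and $X\subseteq S\neq\emptyset$, then $\sum_{j\in X}\alpha^\sigma_jz_j\ge w(X)^2/(2w(S))$ for every $\sigma$.*

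*(ii) $\mathrm{PF}\le2\,\mathrm{OPT}$, and $\sum_{j\in X}w_jC_j^{\mathrm{PF}}\le2\sqrt{\mathrm{OPT}\cdot\mathrm{OPT}(p|_X)}$ for every $X\subseteq J$.*

*Proof.* (i) First-order optimality gives $\sum_{j\in S}w_jy_j/z_j\le w(S)$ for all $y\in P$. Put $\rho_j=\alpha_j^\sigma z_j/w_j$, and number the jobs of $X$ so that $\rho_1\le\rho_2\le\cdots$. By Lemma 2,
$$w_1+\dots+w_k\le\max_{y\in P}\sum_{j\le k}\rho_j\frac{w_jy_j}{z_j}\le\rho_k\,w(S).$$
Multiply by $w_k$ and sum over $k$. The left side becomes at least $w(X)^2/2$.

(ii) Choose $\sigma$ with $\alpha^\sigma\cdot p|_X=\mathrm{OPT}(p|_X)$. Integrating (i) along the run of PF gives
$$\int\frac{w(X\cap S_t)^2}{w(S_t)}\,dt\le2\,\mathrm{OPT}(p|_X).$$
The case $X=J$ is the first claim. By Cauchy–Schwarz, $\int w(X\cap S_t)\,dt\le\sqrt{2\,\mathrm{OPT}(p|_X)\cdot\mathrm{PF}}$, which gives the second. □

### 2.3 Prediction Error

Following [8], an error measure is *monotone* if replacing some predictions by the true sizes never increases it. It is *Lipschitz* if it is at least $|\mathrm{OPT}(\hat p)-\mathrm{OPT}(p)|$. Write $\nu=\nu_++\nu_-$, where
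$$\nu_+=\mathrm{OPT}(p\vee\hat p)-\mathrm{OPT},\qquad\nu_-=\mathrm{OPT}-\mathrm{OPT}(p\wedge\hat p).$$
By Proposition 1(i), $\nu$ has both properties on every region.

Conversely, both $p\vee\hat p$ and $p\wedge\hat p$ arise from $\hat p$ by correcting some predictions. So any measure with both properties is at least $\max\{\nu_+,\nu_-\}\ge\nu/2$. A guarantee in terms of $\nu$ therefore applies to all such measures.

**Proposition 2.** *Always $\mathrm{OPT}(\hat p)\le\mathrm{OPT}+\nu_+$. If $P$ is submodular, then $\mathrm{OPT}((p-\hat p)^+)\le\nu_-$ and $\mathrm{OPT}(|p-\hat p|)\le\nu$.*

*Proof.* The first claim is monotonicity. For the others, apply superadditivity to $p=(p\wedge\hat p)+(p-\hat p)^+$ and to $p\vee\hat p=(p\wedge\hat p)+|p-\hat p|$. □

## 3 ALGORITHMS

### 3.1 Following the Prediction

An alive job $j$ is *overdue* if it has received at least $\hat p_j$ work. Let $B_t$ be the set of overdue jobs, and let $A_t=S_t\setminus B_t$. The first algorithm divides the system between these sets in proportion to their weights.

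> **Algorithm 1: Follow**$(\hat p)$
>
> 1. Choose $\sigma$ minimizing $\alpha^\sigma\cdot\hat p$, and set $\alpha=\alpha^\sigma$.
> 2. At time $t$, use the rates $\dfrac{w(A_t)}{w(S_t)}\,\mathrm{mw}_\alpha(A_t)+\dfrac{w(B_t)}{w(S_t)}\,\mathrm{pf}(B_t)$.

### 3.2 Adding a Fallback

The second algorithm makes any deterministic non-clairvoyant algorithm $\mathcal B$ robust. Consider a copy of $\mathcal B$ whose clock shows $u$. Let $\Phi(u)=\int_0^uW^{\mathcal B}$ be its cost so far, and let $e(u)\le p$ be its record of work. Both are known to the scheduler. Call $u$ an *alarm time* if $\Phi(u)>R\cdot\mathrm{OPT}(e(u))$.

> **Algorithm 2: Guard**$(\mathcal B,R)$
>
> 1. Keep one copy of $\mathcal B$ and one copy of PF.
> 2. While $\mathcal B$'s clock shows an alarm time, run $\mathcal B$ at speed $\frac R{R+1}$ and PF at speed $\frac1{R+1}$.
> 3. Otherwise run $\mathcal B$ at speed 1.

### 3.3 Testing the Prediction

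Fix $\epsilon\le1/4$ and let $K=\lceil e^{1/\epsilon^2}\rceil$. Call job $j$ *wrong* if $p_j>(1+\epsilon)\hat p_j$ or $\hat p_j>(1+\epsilon)p_j$. We assume $\hat p\ne0$, since otherwise $\nu=\mathrm{OPT}$ and PF already meets our bounds. We describe the algorithm at total speed $1+\epsilon$.

> **Algorithm 3: Sample**$(\hat p,\epsilon)$
>
> Run a copy of PF in the background at speed $\epsilon$. At speed 1, do the following.
>
> 1. Draw $U$ uniformly from $[0,1)$, and set $T_i=K^{i+U-1}\epsilon\,\mathrm{OPT}(\hat p)/w(J)$ for $i\ge0$. Until time $T_0$, run a copy of PF.
> 2. In phase $[T_i,T_{i+1})$, let $J_i$ be the set of jobs alive at time $T_i$.
>    - Draw $K$ jobs from $J_i$ independently, in proportion to weight. Run each drawn job $j$ alone at rate $s_j$ for time $T_i/K$. The test *fails* if some drawn job has completed and is wrong.
>    - If the test fails, run a fresh copy of PF on the original instance until the phase ends.
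>    - If it passes, choose $X\subseteq J_i$ minimizing $\mathrm{OPT}((1+\epsilon)\hat p|_X)+T_{i+1}w(J_i\setminus X)$. Follow an optimal schedule for $(1+\epsilon)\hat p|_X$ until the phase ends.

## 4 ANALYSIS

### 4.1 Robustness

Running the fallback at a constant speed $1/R$ gives a relative loss of order $1/R$. Algorithm 2 loses only order $1/R^2$ when $\mathcal B$ is optimal. This part does not need submodularity.

**Theorem 2.** *Suppose PF is $c$-competitive on $P$, and let $\mathrm{OPT}+\eta$ be the cost of $\mathcal B$ on the given instance. Then Algorithm 2 satisfies*
$$\mathrm{ALG}\le\min\Big\{\big(R+c(R+1)\big)\mathrm{OPT},\ \ \Big(1+\frac4{R^2}\Big)\mathrm{OPT}+\Big(1+\frac2R\Big)\eta\Big\}.$$

*Proof.* The real alive weight is at most the alive weight in either copy. Every time $u$ without an alarm has $\Phi(u)\le R\cdot\mathrm{OPT}$, so these times cost at most $R\cdot\mathrm{OPT}$ in total. During alarms PF runs at speed $1/(R+1)$, so alarms cost at most $(R+1)\mathrm{PF}$. This proves the first bound.

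During an alarm, a unit of $\mathcal B$'s clock takes real time $1+1/R$. Hence
$$\mathrm{ALG}\le\mathrm{OPT}+\eta+\frac1R\sup_{u\text{ alarm}}\Phi(u),\tag{1}$$
where an empty supremum is 0. Fix an alarm time $u$, and write $\Phi=\Phi(u)$ and $e=e(u)$. The rest of $\mathcal B$'s run is a schedule for $p-e$. By Proposition 1(iii),
$$\mathrm{OPT}+\eta-\Phi\ge\mathrm{OPT}(p-e)\ge\big(\sqrt{\mathrm{OPT}}-\sqrt{\mathrm{OPT}(e)}\big)^2\ge\mathrm{OPT}-2\sqrt{\mathrm{OPT}\cdot\mathrm{OPT}(e)}.$$
Since $\mathrm{OPT}(e)<\Phi/R$, we obtain
$$\Phi\le\eta+2\sqrt{\mathrm{OPT}\cdot\Phi/R}\le\eta+\Phi/2+2\,\mathrm{OPT}/R.$$
Thus $\Phi\le2\eta+4\,\mathrm{OPT}/R$. Substituting into (1) proves the second bound. □

### 4.2 Consistency

**Theorem 3.** *On a submodular region, Algorithm 1 satisfies $\sqrt{\mathrm{ALG}}\le\sqrt{\mathrm{OPT}}+\sqrt{2\nu}$. Hence $\mathrm{ALG}\le(1+\delta)\mathrm{OPT}+2(1+1/\delta)\nu$ for all $\delta>0$ simultaneously.*

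*Proof.* The work done on jobs that are not overdue adds up to $p\wedge\hat p$. By Lemma 2 and Theorem 1,
$$\int\frac{w(A_t)^2}{w(S_t)}\,dt\le\alpha\cdot(p\wedge\hat p)\le\alpha\cdot\hat p=\mathrm{OPT}(\hat p)\le\mathrm{OPT}+\nu_+ .$$
The work done on overdue jobs adds up to $y=(p-\hat p)^+$. Let $\beta$ be the prices of an order with $\beta\cdot y=\mathrm{OPT}(y)$. Lemma 3(i) gives $\beta\cdot\mathrm{pf}(B_t)\ge w(B_t)/2$. By Proposition 2,
$$\int\frac{w(B_t)^2}{w(S_t)}\,dt\le2\beta\cdot y\le2\nu_- .$$
Now $\mathrm{ALG}=\int w(S_t)\,dt=\int w(A_t)\,dt+\int w(B_t)\,dt$. Applying Cauchy–Schwarz to each of the last two integrals yields
$$\sqrt{\mathrm{ALG}}\le\sqrt{\mathrm{OPT}+\nu_+}+\sqrt{2\nu_-}.$$
Since $\nu_-\le\mathrm{OPT}$, we have $\nu_-(\mathrm{OPT}+\nu_+)\le\nu\,\mathrm{OPT}$. Squaring therefore gives $\mathrm{ALG}\le\mathrm{OPT}+2\nu+2\sqrt{2\nu\,\mathrm{OPT}}$, which is the first claim. The second follows from the AM–GM inequality. □

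Step 1 of Algorithm 1 can be NP-hard. One may instead take the completion order of any $\rho$-approximate schedule for $\hat p$. Lemma 1 then gives $\alpha\cdot\hat p\le\rho\,\mathrm{OPT}(\hat p)$, and the bound on $\mathrm{ALG}$ grows by at most a factor of $\rho$.

**Theorem 4.** *On a submodular region, for every $\epsilon\in(0,1]$ there is a deterministic non-clairvoyant algorithm with*
$$\mathrm{ALG}\le\min\Big\{\frac{11}{\sqrt\epsilon}\,\mathrm{OPT},\ \ (1+\epsilon)\mathrm{OPT}+\frac{17}\epsilon\,\nu\Big\}.$$
*If only an order $\sigma$ is predicted, the same holds with $2(\alpha^\sigma\cdot p-\mathrm{OPT})$ in place of $\frac{17}\epsilon\nu$.*

*Proof.* Apply Theorem 2 with $c=2$ and $R=3/\sqrt\epsilon$. The robustness is $3R+2\le11/\sqrt\epsilon$, and $\mathrm{ALG}\le(1+\frac49\epsilon)\mathrm{OPT}+\frac53\eta$.

For predicted sizes, let $\mathcal B$ be Algorithm 1. Theorem 3 with $\delta=\epsilon/4$ gives $\eta\le\frac\epsilon4\mathrm{OPT}+\frac{10}\epsilon\nu$. For a predicted order, let $\mathcal B=\mathrm{MW}_\sigma$ and use Theorem 1. □

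On one machine, $\alpha^\sigma\cdot p-\mathrm{OPT}$ is the error measure for orders from [13].

### 4.3 Guarantees from Sampling

**Theorem 5.** *On a submodular region, for every $\epsilon\in(0,1]$ there is a randomized non-clairvoyant algorithm with*
$$\mathbb E[\mathrm{ALG}]\le\min\big\{(2+\epsilon)\mathrm{OPT}+c_\epsilon\,\mathrm{SOLO},\ \ (1+\epsilon)\mathrm{OPT}+c_\epsilon\,\nu\big\},$$
*where $c_\epsilon=\exp(O(1/\epsilon^2))$ depends only on $\epsilon$.*

*Proof.* We analyze Algorithm 3. Let $W_i=w(J_i)$, and let $\Gamma_i$ be the cost incurred during phase $i$. Let $E_i$ be the weight of the wrong jobs in $J_i$. Let $L_i$ be the weight of the *long* jobs in $J_i$, those with $p_j/s_j>T_i/K$. For a schedule $Y$ of the true instance, put $I_i^Y=\int_{T_i}^{T_{i+1}}W^Y(t)\,dt$. Phases with $J_i=\emptyset$ cost nothing and are ignored.

*1. The cost of restarting.* The background copy ensures $W_i\le W^{\mathrm{PF}}(\epsilon T_i)$. Since $dT_i=T_i\ln K\,dU$,
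$$\mathbb E\sum_iT_iW_i\le\frac1{\ln K}\int_0^\infty W^{\mathrm{PF}}(\epsilon t)\,dt=\frac{\mathrm{PF}}{\epsilon\ln K}\le2\epsilon\,\mathrm{OPT}.\tag{2}$$

*2. The cost of one phase.* Every schedule $Y$ satisfies
$$\sum_{j\in J_i}w_j\min\{C_j^Y,T_{i+1}\}\le T_iW_i+I_i^Y .$$
The test takes time $T_i$. So if it fails,
$$\Gamma_i\le2T_iW_i+I_i^{\mathrm{PF}}.\tag{3}$$

Suppose it passes, and let $V$ be the minimum computed by the algorithm. A job of $X$ that is not wrong completes no later than planned, unless the phase ends first. Any job waits at most $T_{i+1}$ within the phase. Hence $\Gamma_i\le T_iW_i+V+T_{i+1}E_i$.

One candidate for $X$ is the set of jobs in $J_i$ that are not wrong and have $C_j^Y\le T_{i+1}$. These jobs satisfy $(1+\epsilon)\hat p_j\le(1+\epsilon)^2p_j$, so $V\le(1+\epsilon)^2(T_iW_i+I_i^Y)+T_{i+1}E_i$. Thus, for every $Y$,
$$\Gamma_i\le(1+\epsilon)^2I_i^Y+3T_iW_i+2KT_iE_i.\tag{4}$$

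*3. The first bound.* Condition on $U$ and on the history up to $T_i$. Let $xW_i$ be the weight of the jobs in $J_i$ that are wrong and not long. Drawing any of them makes the test fail. Therefore
$$E_i\Pr[\text{pass}]\le L_i+x(1-x)^KW_i\le L_i+W_i/K.$$
By (3) and (4) with $Y=\mathrm{PF}$, the conditional expectation of $\Gamma_i$ is at most
$$(1+\epsilon)^2I_i^{\mathrm{PF}}+5T_iW_i+2KT_iL_i.$$
Job $j$ is long only while $T_i<Kp_j/s_j$, so $\sum_iT_iL_i\le2K\cdot\mathrm{SOLO}$. The cost before $T_0$ is at most $\int_0^{T_0}W^{\mathrm{PF}}$. With (2), the expected total cost is at most
$$(1+\epsilon)^2\,\mathrm{PF}+10\epsilon\,\mathrm{OPT}+4K^2\,\mathrm{SOLO}\le(2+O(\epsilon))\mathrm{OPT}+4K^2\,\mathrm{SOLO}.$$

*4. The second bound.* Under the same conditioning, the test fails with probability at most $KE_i/W_i$. Also, $\Gamma_i\le KT_iW_i$ always holds. By (4) with an optimal schedule $Y$, the conditional expectation of $\Gamma_i$ is at most
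$$(1+\epsilon)^2I_i^{Y}+3T_iW_i+2K^2T_iE_i.$$
Let $Z$ be the set of all wrong jobs. Each $j\in Z$ has $p_j\le\frac2\epsilon|p_j-\hat p_j|$, so Proposition 2 gives $\mathrm{OPT}(p|_Z)\le2\nu/\epsilon$. The background copy completes job $j$ by time $C_j^{\mathrm{PF}}/\epsilon$. By Lemma 3(ii) and the AM–GM inequality,
$$2K^2\sum_iT_iE_i\le\frac{4K^2}\epsilon\sum_{j\in Z}w_jC_j^{\mathrm{PF}}\le\frac{8K^2}\epsilon\sqrt{\frac{2\nu\,\mathrm{OPT}}\epsilon}\le\epsilon\,\mathrm{OPT}+\frac{32K^4}{\epsilon^4}\nu .$$
The cost before $T_0$ is at most $\epsilon\,\mathrm{OPT}(\hat p)\le\epsilon(\mathrm{OPT}+\nu)$. With (2), the expected total cost is at most $(1+O(\epsilon))\mathrm{OPT}+O(K^4/\epsilon^4)\nu$.

Slowing down to total speed 1 and rescaling $\epsilon$ completes the proof. □

### 4.4 Removing Submodularity

On a general polytope we use the measure
$$\mu=\max\{\nu,\ \mathrm{OPT}(|p-\hat p|)\}.$$
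It is monotone by Proposition 1(i), and Lipschitz because $\mu\ge\nu$. By Proposition 2, it equals $\nu$ on submodular regions.

We need one external result. On every downward closed polytope, PF is 27-competitive for total weighted completion time, even when jobs have online release dates [9].

**Theorem 6.** *If $P$ is a polytope, then for every $\epsilon\in(0,1]$ there is a deterministic non-clairvoyant algorithm with*
$$\mathrm{ALG}\le\min\{O(1/\sqrt\epsilon)\,\mathrm{OPT},\ (1+\epsilon)\mathrm{OPT}+O(1/\epsilon^2)\,\mu\}.$$

*Proof.* Let $y=(p-\hat p)^+$ and $t_i=(1+\epsilon)^i$ for $i\in\mathbb Z$. We run three components.

- At speed 1, follow an optimal schedule for $\hat p$, with completion times $\hat C_j$. Let $X_i=\{j:t_{i-1}<\hat C_j\le t_i\}$.
- At speed $\epsilon$, during $[t_i,t_{i+1})$, run a fresh copy of PF on the sizes $y|_{X_i}$. Let $Z_i$ be the set of jobs it does not complete.
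- At speed $\epsilon$, run one copy of PF with release dates and sizes $y_j$. Each $j\in Z_i$ is released to it at $r_j=t_{i+1}$. Each job with $\hat p_j=0$ is released to it at $r_j=0$.

A job enters the last two components only after receiving its predicted work from the first. So these copies can be simulated, and a job that completes in one of them has really completed.

The copy for $X_i$ runs for $\epsilon^2t_i$ units of its own clock. Hence $\epsilon^2t_i\,w(Z_i)\le27\,\mathrm{OPT}(y|_{X_i})$. By Proposition 1(ii), the jobs of the third component satisfy $\sum_jw_jr_j\le54\,\mathrm{OPT}(y)/\epsilon^2$.

Next we bound the optimum of the third component's instance. Take an optimal schedule for $y$ on the region $\epsilon P$ without release dates. It has completion times $C_j'$ and cost $\mathrm{OPT}(y)/\epsilon$. During each interval $[2^k,2^{k+1})$, $k\in\mathbb Z$, replay its first $2^k$ time units on the released jobs. This completes job $j$ by time $4\max\{r_j,C_j'\}$. So the third component costs at most $108(54/\epsilon^2+1/\epsilon)\mathrm{OPT}(y)$.

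Every other job completes by $(1+\epsilon)^2\hat C_j$. After slowing down by $1+2\epsilon$, the cost is at most
$$(1+O(\epsilon))\mathrm{OPT}(\hat p)+O(1/\epsilon^2)\mathrm{OPT}(y)\le(1+O(\epsilon))\mathrm{OPT}+O(1/\epsilon^2)\mu .$$
Apply Theorem 2 with $c=27$ and $R=1/\sqrt\epsilon$, and rescale $\epsilon$. □

## 5 LOWER BOUNDS

Known single-machine instances show that Theorem 4 is tight. We include the short arguments.

**Proposition 3 ([8, 19]).** *Consider one machine with unit weights, and let $\epsilon$ be small. A deterministic $(1+\epsilon)$-consistent algorithm has robustness $\Omega(1/\sqrt\epsilon)$. Any algorithm with $\mathbb E[\mathrm{ALG}]\le(1+\epsilon)\mathrm{OPT}+f\nu$ on all instances has $f=\Omega(1/\epsilon)$.*

*Proof.* Predict $n$ unit jobs. For the first claim, let the algorithm be $R$-robust and take $n=\lceil2R\rceil$. Run it on the predicted instance, number the jobs in completion order, and let $e$ be the work done by time 1. Its cost exceeds the optimum by at least $\ell=\sum_j(j-1)e_j$.

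On sizes just above $e$, the algorithm pays at least $n$, while $\mathrm{OPT}(e)\le\sum_jje_j\le1+\ell$. Robustness forces $\ell\ge1$. Hence $\epsilon\ge2/(n(n+1))$.

For the second claim, give a uniformly random job size 2. Then $\nu=1$ and $\mathrm{OPT}=n(n+1)/2+1$. In expectation, at least $(n-1)/2$ other jobs complete no earlier than the moment this job has received one unit. Each of them adds at least 1 to the excess cost. Take $n=\lceil1/(2\epsilon)\rceil$. □

The constant 2 in Theorem 5 is also optimal. With $n$ independent exponential sizes of mean 1 on one machine, every non-clairvoyant algorithm pays at least $n(n+1)/2$ in expectation [15]. Meanwhile $\mathbb E[\mathrm{OPT}]=n(n+3)/4$ and $\mathbb E[\mathrm{SOLO}]=n$.

The next theorem shows that $\mu$ cannot be replaced by $\nu$ in Theorem 6, whatever function of $\epsilon$ multiplies it.

**Theorem 7.** *For every $N$ there are a polytope on $3N$ unit-weight jobs and a prediction with the following property. Every randomized non-clairvoyant algorithm has an instance with*
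$$\nu\le\frac{\mathrm{OPT}}N\qquad\text{and}\qquad\mathbb E[\mathrm{ALG}]\ge\frac{13}{12}\cdot\frac N{N+1}\,\mathrm{OPT}.$$

*Proof.* There are $N$ groups, and group $g$ has jobs $a_g,b_g,c_g$. The region consists of all $z\ge0$ with $\sum_g\lambda_g(z)\le1$, where
$$\lambda_g(z)=\max\{z_{a_g},\ z_{b_g},\ z_{c_g},\ \tfrac23(z_{a_g}+z_{b_g})\}.$$
Each group has predicted sizes $(\frac12,\frac12,1)$. Its true sizes are $(1,\frac12,1)$ or $(\frac12,1,1)$, chosen uniformly and independently.

Fix a time $t$ and a group $g$. Let $\tau=\int_0^t\lambda_g$ be the time charged to the group, and let $k$ be its number of completed jobs. The charges of all groups sum to at most $t$. For sizes at least $\hat p$, completing one, two, or three jobs of the group requires $\tau\ge\frac12$, $\frac23$, or $1$, respectively. So $k\le3\tau$.

It follows that at most $3t$ jobs complete by time $t$, and $\mathrm{OPT}(\hat p)\ge3N^2/2$. A clairvoyant schedule can finish any group in time 1, so $\mathrm{OPT}\le3N(N+1)/2$. Since $p\ge\hat p$, we get $\nu\le3N/2\le\mathrm{OPT}/N$.

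Now fix the algorithm's random bits and the sizes outside group $g$. Let $(k,\tau)$ and $(k',\tau')$ describe the two possible runs at time $t$. We claim that
$$k+k'\le\tfrac{36}{13}(\tau+\tau').\tag{5}$$
The runs agree until $a_g$ or $b_g$ has received $\frac12$ work. If this has not happened by time $t$, only $c_g$ can be complete. Then $k\le\tau$ and $k'\le\tau'$, and (5) holds.

Otherwise, say $a_g$ gets there first, at a moment when the group has been charged $\theta\ge\frac12$. At that moment $b_g$ has received at most $\min\{\frac12,\frac{3\theta-1}2\}$. Let $(k,\tau)$ be the run in which $b_g$ has size 1. Completing $b_g$ in this run requires
$$\tau\ge\max\{\theta+\tfrac12,\ \tfrac{3-\theta}2\}\ge\tfrac76 .$$
In the same run $\tau\ge\frac12$, and $k\ge2$ requires $\tau\ge1$. Hence $k\le3\tau-\frac12$ in all cases. Together with $k'\le3\tau'$ and $k+k'\le6$, this gives (5).

Summing (5) over the groups, the expected number of jobs completed by time $t$ is at most $36t/13$. The expected cost is therefore at least
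$$\int_0^\infty(3N-36t/13)^+\,dt=\frac{13}{12}\cdot\frac{3N^2}2 .$$
Some choice of true sizes attains this bound. □

Finally, Definition 1 is exactly the condition needed for Theorem 1.

**Theorem 8.** *A rate region is submodular if and only if $\mathrm{OPT}$ is superadditive for every choice of positive weights.*

*Proof.* One direction is Theorem 1. For the other, let $Q$ be a smallest set of jobs on which some $F_\alpha$ is not submodular. Then we can write $Q=S+i+j$ with
$$F_\alpha(Q)-F_\alpha(S+j)>F_\alpha(S+i)-F_\alpha(S).\tag{6}$$
Jobs outside $Q$ will have size 0, so we ignore them. Let $\sigma$ list $i$, then $j$, then $S$ in any order. Let $D_k$ be the set of jobs after $k$, and put $w_k=F_\alpha(D_k+k)-F_\alpha(D_k)$. By (6), $w_i>0$.

*1. Making all weights positive.* Go through the jobs $k\ne i$ from last to first. If $w_k=0$, raise $\alpha_k$ to the largest value at which $w_k$ is still 0. This leaves $F_\alpha(S)$, $F_\alpha(S+i)$, and $F_\alpha(S+j)$ unchanged. For $k=j$ this is immediate. For $k\in S$, the minimality of $Q$ makes $F_\alpha$ submodular on each of these three sets, so $k$ has marginal value 0 in each, both before and after the change.

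Since $F_\alpha(Q)$ does not decrease, (6) still holds. Raise $\alpha_k$ slightly more, so that $w_k>0$ and (6) is preserved. The weights of later jobs are unaffected.

At the end, all weights are positive and $\alpha=\alpha^\sigma$. Inequality (6) now says that $F_\alpha(S+i)<w(S+i)$. So in the order obtained by deleting $j$, the price of $i$ is strictly larger than $\alpha_i$.

*2. Choosing the sizes.* Give the $r$th job of $\sigma$ size $M^r$ for a large $M$, and call this vector $p$. Let $u$ be $p$ with $p_i$ doubled and $p_j$ set to 0. Let $v$ be $p$ with $p_j$ doubled and $p_i$ set to 0. Then $u+v=2p$.

For large $M$, every optimal schedule for $x\in\{u,v\}$ completes the nonzero jobs in the order $\sigma$. Indeed, suppose $k$ precedes $k'$ but $C_k\ge C_{k'}\ge x_{k'}/s_{k'}$. Running $k$ alone first would save at least $w_kx_{k'}/s_{k'}-w(Q)x_k/s_k$, which is positive. Lemma 1 therefore gives
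$$\mathrm{OPT}(u)>\alpha\cdot u\qquad\text{and}\qquad\mathrm{OPT}(v)\ge\alpha\cdot v.$$

Now run $\mathrm{MW}_\sigma$ on $p$. While the alive set is $D_k+k$, the rates satisfy $\alpha_kz_k\ge F_\alpha(D_k+k)-F_\alpha(D_k)=w_k$. By induction, job $k$ completes by time $O(p_k)$, with a constant independent of $M$. For large $M$, no later job can complete that early. So the alive set is always a suffix of $\sigma$, and the cost is exactly $\alpha\cdot p$. Therefore
$$\mathrm{OPT}(u+v)\le2\,\alpha\cdot p<\mathrm{OPT}(u)+\mathrm{OPT}(v).\qquad\square$$

## 6 CONCLUSIONS AND FUTURE DIRECTIONS

When all jobs are available at time 0, the measure $\nu$ supports the same deterministic guarantees on unrelated machines as on one machine, up to constant factors. The reason is that a completion order determines an optimal non-clairvoyant policy on every submodular region.

Several questions remain. We do not know whether $c_\epsilon$ in Theorem 5 can be made polynomial in $1/\epsilon$, or whether the coefficient of $\mu$ in Theorem 6 can be lowered to $O(1/\epsilon)$. We have also not treated release dates, under which the alive set is no longer a suffix of the completion order.

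## REFERENCES

[1] F. Afrati et al. 1999. Approximation schemes for minimizing average weighted completion time with release dates. In *FOCS*.

[2] Z. Benomar and V. Perchet. 2026. Pareto-optimal non-clairvoyant scheduling with predictions. arXiv:2610.32503.

[3] B. Berg, R. Vesilo, and M. Harchol-Balter. 2020. heSRPT: Parallel scheduling to minimize mean slowdown. *Perform. Eval.* 144.

[4] M. Dinitz, S. Im, T. Lavastida, B. Moseley, and S. Vassilvitskii. 2022. Algorithms with prediction portfolios. In *NeurIPS*.

[5] J. Edmonds. 1970. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.

[6] M. Eliáš, H. Kaplan, Y. Mansour, and S. Moran. 2024. Learning-augmented algorithms with explicit predictors. arXiv:2403.07413.

[7] S. Im, J. Kulkarni, and K. Munagala. 2017. Competitive algorithms from competitive equilibria: Non-clairvoyant scheduling under polyhedral constraints. *J. ACM* 65, 1.

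[8] S. Im, R. Kumar, M. Montazer Qaem, and M. Purohit. 2023. Non-clairvoyant scheduling with predictions. *ACM Trans. Parallel Comput.* 10, 4, Article 19.

[9] S. Jäger, A. Lindermayr, and N. Megow. 2025. The power of proportional fairness for non-clairvoyant scheduling under polyhedral constraints. In *SODA*.

[10] E. L. Lawler and J. Labetoulle. 1978. On preemptive scheduling of unrelated parallel processors by linear programming. *J. ACM* 25, 4.

[11] B. Lehmann, D. Lehmann, and N. Nisan. 2006. Combinatorial auctions with decreasing marginal utilities. *Games Econ. Behav.* 55, 2.

[12] S. Li, N. Christianson, and T. Li. 2026. Near-optimal consistency-robustness bounds for non-clairvoyant scheduling. arXiv:2610.29037.

[13] A. Lindermayr and N. Megow. 2022. Permutation predictions for non-clairvoyant scheduling. In *SPAA*.

[14] R. McNaughton. 1959. Scheduling with deadlines and loss functions. *Manage. Sci.* 6, 1.

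[15] R. Motwani, S. Phillips, and E. Torng. 1994. Nonclairvoyant scheduling. *Theoret. Comput. Sci.* 130, 1.

[16] M. Purohit, Z. Svitkina, and R. Kumar. 2018. Improving online algorithms via ML predictions. In *NeurIPS*.

[17] R. Sitters. 2005. Complexity of preemptive minsum scheduling on unrelated parallel machines. *J. Algorithms* 57, 1.

[18] W. E. Smith. 1956. Various optimizers for single-stage production. *Naval Res. Logist. Quart.* 3.

[19] A. Wei and F. Zhang. 2020. Optimal robustness-consistency trade-offs for learning-augmented online algorithms. In *NeurIPS*.
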